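\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Sharp constants in the joint dissipativity condition\\ for the stochastic maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Peng's maximum principle is known to hold when the drift is dissipative and the diffusion is Lipschitz. We replace these two requirements by the single condition
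$\ip{b(x)-b(x'),x-x'}+\kappa|\sigma(x)-\sigma(x')|^2\le\alpha|x-x'|^2$ and find the admissible values of $\kappa$. We work on a finite horizon, with $C^2$ data of polynomial growth and a state whose moments are all bounded. In this class, with no restriction on the dimension, Peng's principle holds if and only if $\kappa>1/2$. At $\kappa=1/2$, the classical monotonicity condition, it fails for a four dimensional system with cubic drift and quadratic diffusion, although both adjoint equations have a unique square integrable solution. In the same class, the first order principle for convex control sets and data of class $C^1$ in the control holds if and only if $\kappa\ge1/2$. Square integrable solutions of the second adjoint equation are unique if and only if $\kappa\ge3/2$.
\end{abstract}

\section{Introduction}

The general stochastic maximum principle (SMP) of Peng \cite{Peng}, presented in detail in \cite{YZ}, was proved for globally Lipschitz coefficients. Orrieri \cite{O} showed that the drift may instead be dissipative with polynomial growth, provided the diffusion remains Lipschitz. Dissipative drifts were later treated for stochastic partial differential equations by Fuhrman and Orrieri \cite{FO}, and monotone mean field equations by He, Li and Li \cite{HLL}. The work closest to ours is by Orrieri and Veverka \cite{OV}. For a discounted problem on an infinite horizon, they remove the Lipschitz condition on the diffusion by assuming condition $(D_\kappa)$ below for \emph{every} $\kappa>0$. They define the second adjoint process by duality, and observe that an a priori estimate for the corresponding backward stochastic differential equation (BSDE) seems out of reach.

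Our aim is to find how far one can go in this direction. We consider the state equation
\begin{equation}\label{SDE}
dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
and the cost
\begin{equation}\label{COST}
J(u)=\E\Big[\int_0^Tf(t,x(t),u(t))\,dt+h(x(T))\Big].
\end{equation}
For one fixed $\kappa\ge0$ we assume that there is $\alpha\ge0$ such that
\begin{equation}\tag{$D_\kappa$}
\ip{b(t,x,u)-b(t,x',u),x-x'}+\kappa\,|\sigma(t,x,u)-\sigma(t,x',u)|^2\le\alpha|x-x'|^2
\end{equation}
for all values of the variables. Condition $(D_0)$ is the dissipativity of the drift. Condition $(D_{1/2})$ is the usual monotonicity condition under which \eqref{SDE} is well posed \cite{K}. The hypotheses of \cite{O} imply $(D_\kappa)$ for all $\kappa$.

We keep the smoothness and the polynomial growth required in \cite{O}. We also assume that all moments of the state are bounded, which is automatic when $\sigma$ grows linearly. Within this class, three results of \cite{O} extend exactly as follows.
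\begin{itemize}
\item Peng's principle holds for all problems satisfying $(D_\kappa)$ if and only if $\kappa>1/2$.
\item The first order principle holds for all such problems with a convex control set and data of class $C^1$ in $(x,u)$ if and only if $\kappa\ge1/2$.
\item The second adjoint BSDE always has a unique square integrable solution if and only if $\kappa\ge3/2$. For every $\kappa>1/2$ it has a unique solution with moments of all orders.
\end{itemize}
The positive statements follow from familiar tools once the variation equations are avoided. The main contribution lies in the counterexamples. They have dimension three or four, and we make no claim of sharpness in lower dimensions. Their drift is cubic, and their diffusion can be chosen either quadratic or of linear growth. They satisfy every hypothesis of \cite{O} except the Lipschitz bound on $\sigma$. To our knowledge, it was not known that Peng's principle can fail under the classical monotonicity condition.

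The mechanism at $\kappa=1/2$ is a loss of uniform integrability. A perturbation of size $\eps$ keeps a second moment of order at most $\eps^2$, but part of this moment is carried by rare paths on which the perturbation becomes of order one. The adjoint equations do not see these paths, while a polynomial weight in the cost can make them dominant.

Two of our examples first generate a large random parameter and then use it to amplify a perturbation. This device comes from the work of Hairer, Hutzenthaler and Jentzen \cite{HHJ} and of Jentzen, Kuckuck, M\"uller-Gronbach and Yaroslavtseva \cite{JKMY} on irregular dependence on initial data. In those papers the amplification is due to a drift that is not dissipative. Here it has to come from the noise, and at $\kappa=1/2$ the solution is even Lipschitz in the initial datum in mean square.

Section 2 contains the hypotheses and the solution of the adjoint equations. The main theorems are stated in Section 3. The SMP is proved in Section 4, the critical counterexample is constructed in Section 5, and non-uniqueness of the adjoint processes is shown in Section 6. Section 7 deals with convex control sets.

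\section{Notations and Preliminaries}

Let $W$ be a $d$-dimensional Brownian motion and $(\F_t)$ its completed natural filtration. An admissible control is any progressive process with values in $U$, and it is optimal if it minimizes \eqref{COST}. We identify controls that agree $dt\otimes d\mP$-a.e. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $\E_t$ for conditional expectation given $\F_t$, and $Y^*=\sup_{t\le T}|Y(t)|$. For $1\le r<\infty$ we use the following spaces.
\begin{itemize}
\item $\cS^r$: continuous adapted processes $Y$ with $Y^*\in L^r$.
\item $\cM^r$: progressive processes $Z$ with $(\int_0^T|Z|^2dt)^{1/2}\in L^r$.
\end{itemize}
The intersections over all finite $r$ are denoted by $L^{\infty-}$, $\cS^{\infty-}$ and $\cM^{\infty-}$. Positive constants $c,C$ may change from line to line. Throughout,
\[ \rho=1+2\kappa. \]

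\noindent\textsc{Hypotheses}
\begin{itemize}
\item[(H1)] $U$ is a separable metric space. The maps $b,\sigma,f$, which may be random, are jointly measurable for the progressive $\sigma$-algebra in $(\omega,t)$ and the Borel $\sigma$-algebra in $(x,u)$, and are continuous in $u$. Each of $\varphi=b,\sigma,f,h$ is $C^2$ in $x$, and for some constants $K,m$
\[ |\varphi|+|D_x\varphi|+|D_x^2\varphi|\le K(1+|x|^m). \]
\item[(H2)] Equation \eqref{SDE} has a solution on $[0,T]$ for each admissible control, and
\[ \sup_{u(\cdot)}\,\sup_{t\le T}\E|x(t)|^r<\infty\qquad\text{for every }r<\infty. \]
\end{itemize}

\noindent\textsc{Remarks}
\begin{enumerate}
\item The solution is unique because the coefficients are locally Lipschitz. By (H1), (H2) and the Burkholder--Davis--Gundy (BDG) inequality, each $\|x^*\|_r$ is bounded uniformly in the control.
\item By It\^o's formula for $|x|^r$, (H2) follows from (H1) and $(D_0)$ if $\sigma$ has linear growth. It also follows from (H1) if $(D_\kappa)$ holds for every $\kappa$.
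\item Condition $(D_\kappa)$ becomes stronger as $\kappa$ increases. It is equivalent to
\begin{equation}\label{inf}
\ip{D_xb\,\eta,\eta}+\kappa\sum_{j=1}^d|D_x\sigma^j\eta|^2\le\alpha|\eta|^2,\qquad\eta\in\R^n,
\end{equation}
where $\sigma^j$ is the $j$-th column of $\sigma$. One direction follows by differentiation, the other by integration along a segment and Jensen's inequality.
\end{enumerate}

We will use $(D_\kappa)$ through the following standard estimate.

\begin{lemma}\label{l.super}
Let $\kappa\ge1/2$. Suppose that $d\xi=\beta\,dt+\Sigma\,dW$ on $[s,T]$, with $\xi(s)\in L^\rho$ and $\ip{\beta,\xi}+\kappa|\Sigma|^2\le\alpha|\xi|^2$. Then, for every stopping time $\tau\in[s,T]$ and every $0<r<\rho$,
\[ \E_s|\xi(\tau)|^\rho\le C|\xi(s)|^\rho,\qquad \E_s\sup_{s\le t\le T}|\xi(t)|^r\le C_r|\xi(s)|^r. \]
\end{lemma}

\begin{proof}
Since $\rho\ge2$, the drift of $|\xi|^\rho$ is at most
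$\rho|\xi|^{\rho-2}(\ip{\beta,\xi}+\frac{\rho-1}{2}|\Sigma|^2)\le\rho\alpha|\xi|^\rho$.
Thus $M=e^{-\rho\alpha t}|\xi|^\rho$ is a supermartingale, which gives the first bound. Any continuous nonnegative supermartingale satisfies $\mP(\sup_{t\ge s}M>\ell\mid\F_s)\le M(s)/\ell$, and therefore
\begin{equation}\label{weak}
\E_s\sup_{t\ge s}M(t)^\theta\le(1-\theta)^{-1}M(s)^\theta,\qquad0<\theta<1.
\end{equation}
This gives the second bound.
\end{proof}

Fix an admissible pair $(\bar x,\bar u)$. Let $A=D_xb$ and $B_j=D_x\sigma^j$, and set
\[ H(t,x,u)=\ip{p(t),b(t,x,u)}+\Tr[q(t)^T\sigma(t,x,u)]-f(t,x,u). \]
Derivatives written without arguments are evaluated along $(\bar x,\bar u)$. With the signs of \cite{YZ}, the adjoint equations are
\begin{equation}\label{adj1}
dp=-\Big[A^Tp+\sum_jB_j^Tq_j-D_xf\Big]dt+\sum_jq_j\,dW^j,\qquad p(T)=-D_xh,
\end{equation}
and, in the space $S^n$ of symmetric matrices,
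\begin{equation}\label{adj2}
\begin{split}
dP&=-\Big[A^TP+PA+\sum_j\big(B_j^TPB_j+B_j^TQ_j+Q_jB_j\big)+D_x^2H\Big]dt+\sum_jQ_j\,dW^j,\\
P(T)&=-D_x^2h.
\end{split}
\end{equation}
A solution is a pair whose first component is continuous and adapted, and whose second component is progressive with a.s.\ square integrable paths. We call it \emph{square integrable} if it lies in $\cS^2\times\cM^2$. The second component is controlled by the first, as in \cite{BDHPS}, with a small loss in the exponent.

\begin{lemma}\label{l.Z}
Let $Y\in\cS^{r_0}$ satisfy $dY=F\,dt+Z\,dW$ with $|F|\le N(|Y|+|Z|)+|g|$, where $N$ and $\int_0^T|g|\,dt$ belong to $L^{\infty-}$. Then $Z\in\cM^r$ for $1\le r<r_0$.
\end{lemma}

\begin{proof}
Let $\tau_i=T\wedge\inf\{t:\int_0^t|Z|^2ds\ge i\}$ and $V_i=\int_0^{\tau_i}|Z|^2dt$. It\^o's formula for $|Y|^2$ and Young's inequality give
\[ V_i\le C(1+N^2)(Y^*)^2+C\Big(\int_0^T|g|\,dt\Big)^2+4\Big|\int_0^{\tau_i}\ip{Y,Z\,dW}\Big|. \]
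We have $NY^*\in L^r$ by H\"older's inequality. The BDG and Cauchy--Schwarz inequalities then yield $\E V_i^{r/2}\le C+C(\E V_i^{r/2})^{1/2}$. Hence $\E V_i^{r/2}$ is bounded in $i$.
\end{proof}

We solve the adjoint equations by means of the linearized flow. Lemma \ref{l.super} gives a reverse H\"older inequality for this flow. The use of such inequalities for linear BSDEs is known, see Delbaen and Tang \cite{DT}.

\begin{thm}\label{t.adj}
Assume (H1), (H2) and $(D_\kappa)$.
\begin{itemize}
\item[(i)] If $\kappa\ge1/2$, equation \eqref{adj1} has a solution in $\cS^{\infty-}\times\cM^{\infty-}$. It is the only solution with $p\in\cS^{\rho/(\rho-1)}$.
\item[(ii)] If $\kappa>1/2$, equation \eqref{adj2}, with $(p,q)$ from (i), has a solution in $\cS^{\infty-}\times\cM^{\infty-}$. It is the only solution with $P\in\cS^{\rho/(\rho-2)}$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\Phi(s,t)$, $t\ge s$, solve $d\Phi=A\Phi\,dt+\sum_jB_j\Phi\,dW^j$ with $\Phi(s,s)=I$. The coefficients are locally bounded, so $\Phi$ is well defined and invertible. Both adjoint equations have the form
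\begin{equation}\label{lin}
dY=-\Big[\mathbf A^TY+\sum_j\mathbf B_j^TZ_j+g\Big]dt+\sum_jZ_j\,dW^j,\qquad Y(T)=\zeta.
\end{equation}
In case (i) put $k=1$, $\mathbf A=A$, $\mathbf B_j=B_j$ and $\Psi=\Phi$. In case (ii) put $k=2$ and define operators on $S^n$ by
\[ \mathbf AX=AX+XA^T+\sum_jB_jXB_j^T,\qquad\mathbf B_jX=B_jX+XB_j^T,\qquad\Psi X=\Phi X\Phi^T. \]
In both cases $\Psi$ is the fundamental solution of $d\Psi=\mathbf A\Psi\,dt+\sum_j\mathbf B_j\Psi\,dW^j$. Moreover $\Gamma=|\zeta|+\int_0^T|g|\,dt$ belongs to $L^{\infty-}$; in case (ii) this uses part (i). Let $\nu=\rho/k>1$. By \eqref{inf}, Lemma \ref{l.super} applies to the columns of $\Phi$, so
\begin{equation}\label{RH}
\E_s|\Psi(s,\tau)|^\nu\le C,\qquad\E_s\sup_{t\ge s}|\Psi(s,t)|^r\le C_r\quad(0<r<\nu).
\end{equation}

Write $\Psi(t)=\Psi(0,t)$, and define a continuous process $Y$ by
\[ \Psi(t)^TY(t)+\int_0^t\Psi^Tg\,ds=\E_t\Big[\Psi(T)^T\zeta+\int_0^T\Psi^Tg\,ds\Big]. \]
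By martingale representation, $Y$ is an It\^o process, say $dY=F\,dt+\sum_jZ_j\,dW^j$. The drift of the left side is $\Psi^T(F+\mathbf A^TY+\sum_j\mathbf B_j^TZ_j+g)$. It must vanish, so $(Y,Z)$ solves \eqref{lin}. Fix $r\in(1,\nu)$, with conjugate exponent $r'$. Then \eqref{RH} gives
\[ |Y(t)|=\Big|\E_t\Big[\Psi(t,T)^T\zeta+\int_t^T\Psi(t,s)^Tg(s)\,ds\Big]\Big|\le C\big(\E_t\Gamma^{r'}\big)^{1/r'}. \]
Doob's inequality shows that $Y\in\cS^{\infty-}$, and Lemma \ref{l.Z} shows that $Z\in\cM^{\infty-}$.

For uniqueness, let $(Y,Z)$ solve \eqref{lin} with $\zeta=0$ and $g=0$, and let $Y\in\cS^{\nu'}$, where $\nu'=\rho/(\rho-k)$. The process $\Psi(s,t)^TY(t)$ is a local martingale on $[s,T]$. Along a localizing sequence $\tau_i\uparrow T$,
\[ \E|Y(s)|\le\|\Psi(s,\tau_i)\|_\nu\,\|Y(\tau_i)\|_{\nu'}\longrightarrow0 \]
by \eqref{RH} and dominated convergence. Thus $Y=0$, and then $Z=0$.
\end{proof}

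\section{Statement of the Theorems}

Given solutions of \eqref{adj1} and \eqref{adj2}, put $\delta\sigma(t,u)=\sigma(t,\bar x(t),u)-\sigma(t,\bar x(t),\bar u(t))$ and
\[ \cH(t,u)=H(t,\bar x(t),u)+\tfrac12\Tr\big[\delta\sigma(t,u)^TP(t)\,\delta\sigma(t,u)\big]. \]
Up to a term independent of $u$, this is the function $\cH$ of \cite{O,YZ}. The maximum condition is
\begin{equation}\label{MAX}
\cH(t,\bar u(t))=\max_{u\in U}\cH(t,u)\qquad dt\otimes d\mP\text{-a.e.}
\end{equation}

\begin{thm}[SMP]\label{t.SMP}
Assume (H1), (H2) and $(D_\kappa)$ for some $\kappa>1/2$. Then every optimal pair satisfies \eqref{MAX}, with the adjoint processes of Theorem \ref{t.adj}.
\end{thm}

The next theorem is our main result.

\begin{thm}\label{t.crit}
There is a problem with $n=4$, $d=1$, $T=3$ and $U=\{0,1\}$ that satisfies (H1), (H2) and $(D_{1/2})$ and has the following properties.
\begin{itemize}
\item[(i)] The control $\bar u\equiv0$ is the unique optimal control.
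\item[(ii)] For each of \eqref{adj1} and \eqref{adj2}, zero is the unique solution in $\cM^2\times\cM^2$.
\item[(iii)] $\cH(t,1)-\cH(t,0)$ is a positive constant on $[0,1)\times\Omega$. In particular \eqref{MAX} fails.
\end{itemize}
The data are deterministic and piecewise constant in time. The drift is a cubic polynomial in $x$, $f$ is a polynomial and $h=0$. The diffusion can be chosen either as a quadratic polynomial or as a smooth function of linear growth.
\end{thm}

The uniqueness classes in Theorem \ref{t.adj} are optimal as well.

\begin{thm}\label{t.nonuniq}
For every $\kappa>0$ and $T>0$ there is a problem with $n=3$, $d=1$ and autonomous polynomial data that satisfies (H1), (H2) and $(D_\kappa)$ and has a unique optimal control. Zero solves both of its adjoint equations, and moreover:
\begin{itemize}
\item[(i)] equation \eqref{adj1} has a nonzero solution that lies in $\cS^r\times\cM^r$ for all $1\le r<\rho/(\rho-1)$;
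\item[(ii)] if $\kappa>1/2$, equation \eqref{adj2} with $(p,q)=0$ has a nonzero solution that lies in $\cS^r\times\cM^r$ for all $1\le r<\rho/(\rho-2)$, and \eqref{MAX} fails for this solution.
\end{itemize}
The polynomial diffusion can be replaced by a smooth one of linear growth.
\end{thm}

Together with Theorem \ref{t.adj} and Remark 3, this shows that $(D_\kappa)$ guarantees uniqueness of square integrable solutions exactly when $\kappa\ge1/2$ for \eqref{adj1}, and exactly when $\kappa\ge3/2$ for \eqref{adj2}. For $1/2<\kappa<3/2$ the SMP is true, but it may not be applied with an arbitrary square integrable solution.

\begin{ex}
Let $n=d=1$, $U=\{0,1\}$, $c\neq0$ and $dx=-x^3dt+(c\sin(x^2)+u)\,dW$. By \eqref{inf}, $(D_\kappa)$ holds exactly for $\kappa\le3/(4c^2)$. So this equation satisfies neither the hypotheses of \cite{O} nor those of \cite{OV}. Theorem \ref{t.SMP} applies when $c^2<3/2$, for any cost satisfying (H1).
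\end{ex}

\section{Spike Variation and Proof of Theorem \ref{t.SMP}}

The usual proof estimates the variation equations through moments of order four and higher. These are not available when $\kappa$ is close to $1/2$. We therefore pair the adjoint processes with the exact difference of the trajectories, in the spirit of the variational formula of Mou and Yong \cite{MY}.

For a second admissible pair $(x,u)$, write $\xi=x-\bar x$ and $\Delta\varphi=\varphi(t,x,u)-\varphi(t,\bar x,\bar u)$. Put
\[ N=1+K\big(1+(x^*+\bar x^*)^m\big). \]
This variable bounds the data and their first two $x$-derivatives on the segment from $\bar x(t)$ to $x(t)$. Its moments are bounded uniformly in $u$.

\begin{lemma}\label{l.dual}
Assume (H1), (H2) and $(D_\kappa)$. If $\kappa\ge1/2$, then
\begin{equation}\label{dual1}
J(u)-J(\bar u)=\E\big[\Delta h-\ip{D_xh,\xi(T)}\big]-\E\int_0^T\big[\Delta H-\ip{D_xH,\xi}\big]dt.
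\end{equation}
If $\kappa>1/2$, then $J(u)-J(\bar u)=\E\cR_h-\E\int_0^T\cR\,dt$, where
\begin{align*}
\cR_h&=\Delta h-\ip{D_xh,\xi(T)}-\tfrac12\ip{D_x^2h\,\xi(T),\xi(T)},\\
\cR&=\Delta H-\ip{D_xH,\xi}-\tfrac12\ip{D_x^2H\,\xi,\xi}+\ip{P\xi,\Delta b-A\xi}\\
&\quad+\sum_j\ip{Q_j\xi+\tfrac12P(\Delta\sigma^j+B_j\xi),\,\Delta\sigma^j-B_j\xi}.
\end{align*}
\end{lemma}

\begin{proof}
The drift of $\ip{p,\xi}$ is $\Delta H+\Delta f-\ip{D_xH,\xi}$. The drift of $\frac12\ip{P\xi,\xi}$ is $\cR-\Delta H+\ip{D_xH,\xi}$. In both cases the stochastic integrand lies in $\cM^{\infty-}$, by Theorem \ref{t.adj}. Take expectations and use $\xi(0)=0$ and the terminal conditions.
\end{proof}

Fix an admissible control $\tilde u$ and $t_0\in[0,T)$. Let $u^\eps$ equal $\tilde u$ on $E_\eps=[t_0,t_0+\eps]$ and $\bar u$ elsewhere. Put $\delta\cH(t)=\cH(t,\tilde u(t))-\cH(t,\bar u(t))$.

\begin{prop}\label{p.exp}
Under the hypotheses of Theorem \ref{t.SMP},
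\[ J(u^\eps)-J(\bar u)=-\E\int_{E_\eps}\delta\cH\,dt+o(\eps). \]
\end{prop}

\begin{proof}
We apply Lemma \ref{l.dual} with $u=u^\eps$. Before $t_0$ we have $\xi=0$ and $\cR=0$. Since $|\Delta b|,|\Delta\sigma|\le2N$, the BDG inequality gives $\|\sup_{E_\eps}|\xi|\|_\rho\le C\sqrt\eps$. After $t_0+\eps$ the two controls agree, so Lemma \ref{l.super} applies to $\xi$. Because $\kappa>1/2$ we can fix $r\in(2,\rho)$, and we obtain
\begin{equation}\label{xi}
\|\xi^*\|_r\le C\sqrt\eps.
\end{equation}
Let $\Lambda=1+|p|+|q|+|P|+|Q|$, which belongs to $\cM^{\infty-}$.

For $t>t_0+\eps$, Taylor's formula gives $|\cR|\le|\xi|^2\omega_\eps$, where
\[ \omega_\eps(t)=\int_0^1|D_x^2H(t,\bar x+s\xi,\bar u)-D_x^2H(t,\bar x,\bar u)|\,ds+CN^2\Lambda|\xi|. \]
The variables $\Theta_\eps=\int_0^T\omega_\eps\,dt$ have moments of every order bounded in $\eps$. They also tend to zero in probability. Indeed, every sequence $\eps\to0$ has a subsequence along which $\xi^*\to0$ a.s., and along it dominated convergence in $t$ applies pathwise. Hence all moments of $\Theta_\eps$ tend to zero, and by \eqref{xi}
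\[ \E\int_{t_0+\eps}^T|\cR|\,dt\le\|\xi^*\|_r^2\,\|\Theta_\eps\|_{r/(r-2)}=o(\eps). \]
The same argument gives $\E|\cR_h|=o(\eps)$.

On $E_\eps$ we have $|\Delta\sigma-\delta\sigma(t,\tilde u)|\le N|\xi|$ and $|H(t,x,\tilde u)-H(t,\bar x,\tilde u)|\le CN\Lambda|\xi|$. It follows that $|\cR-\delta\cH|\le CN^2\Lambda(1+\xi^*)\xi^*$ there. Therefore
\[ \E\int_{E_\eps}|\cR-\delta\cH|\,dt\le C\sqrt\eps\,\big\|N^2(1+\xi^*)\xi^*\big\|_2\Big(\E\int_{E_\eps}\Lambda^2dt\Big)^{1/2}. \]
The norm is $O(\sqrt\eps)$ by \eqref{xi} and H\"older's inequality, and the last factor tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.SMP}]
By optimality, Proposition \ref{p.exp} and Lebesgue's differentiation theorem, $\E\,\delta\cH(t)\le0$ for a.e.\ $t$, for each admissible $\tilde u$. Let $(u_i)$ be dense in $U$. Take $\tilde u=u_i$ on the progressive set $\{\cH(t,u_i)>\cH(t,\bar u(t))\}$ and $\tilde u=\bar u$ elsewhere. It follows that this set is negligible. Since $\cH$ is continuous in $u$, \eqref{MAX} holds.
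\end{proof}

\section{Proof of Theorem \ref{t.crit}}\label{s.crit}

\subsection{A cubic system}

All our examples contain the same system. Let $d=1$, $\kappa>0$ and $\lambda\in\{0,1\}$. Let $y$ take values in $\R$ or $\R^2$, let $R$ be an orthogonal matrix, and let $z$ be scalar. Write $X=(y,z)$ and $\gamma(y)=(1+\lambda|y|^2)^{-1/2}$, and consider
\begin{equation}\label{block}
\begin{cases}
dy=-\kappa|X|^2y\,dt+z\,\gamma(y)Ry\,dW,\\
dz=(w-\kappa|X|^2z)\,dt.
\end{cases}
\end{equation}
The diffusion is quadratic for $\lambda=0$ and has linear growth for $\lambda=1$. We treat the two cases together, using
\begin{equation}\label{gamma}
0\le1-\gamma\le1-\gamma^2\le|y|^2.
\end{equation}

\begin{lemma}\label{l.block}
\begin{itemize}
\item[(i)] For fixed $w$, the coefficients of \eqref{block} satisfy \eqref{inf} with $\alpha=0$.
\item[(ii)] Let $w\in\cS^{\infty-}$ and $X(0)\in L^{\infty-}$. Then the solution exists on $[0,T]$, and all its moments are bounded in terms of those of $w^*$ and $X(0)$. This remains true, uniformly in $u$, if a term $u\,dW$ with $|u|\le1$ is added to $dy$.
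\item[(iii)] If $z(0)=0$ and $w\equiv\kappa a^3$ with $a>0$, then $0\le z\le a$ and $\int_0^t|X|^2ds\ge a^2t-1/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The drift contributes $-\kappa|X|^2|\eta|^2-2\kappa\ip{X,\eta}^2$ to \eqref{inf}. The derivative of $y\mapsto\gamma(y)y$ is symmetric with eigenvalues in $\{\gamma,\gamma^3\}$. Hence $|D\sigma\,\eta|\le|z||\eta_y|+|y||\eta_z|\le|X||\eta|$.

(ii) Up to the explosion time, $|z(t)|\le|z(0)|+Tw^*$. For $r\ge2$, the drift of $|y|^r$ is at most
\[ r|y|^{r-2}\big(-\kappa|y|^4+(r-1)(z^2|y|^2+1)\big)\le C_r(1+|z|^{r+2}) \]
by Young's inequality. Localization and Fatou's lemma give the claim.

(iii) The equation for $z$ has a positive source, so $z\ge0$. Then $\dot z\le\kappa(a^3-z^3)$, so $z\le a$. Finally, $a\ge z(t)\ge\kappa a^3t-\kappa a\int_0^t|X|^2ds$.
\end{proof}

\subsection{The control problem}

Take $\kappa=1/2$, $y\in\R$ and $R=1$. The state is $x=(y,z,w,v)$, with $x_0=(0,0,1,1)$, and $h=0$. The dynamics and the running cost are as follows, where components that are not mentioned stay constant:
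\[
\begin{array}{lll}
0\le t<1:\quad & dy=u\,dW, & f=-c_*u,\\[2pt]
1\le t<2: & dw=w\,dW, & f=u,\\[2pt]
2\le t\le3: & (y,z)\text{ solves \eqref{block}},\quad dv=v\,dW,\qquad & f=u+vy^4.
\end{array}
\]
The constant $c_*>0$ is chosen below. Hypothesis (H1) is clear, and (H2) follows from Lemma \ref{l.block}(ii). The components $w$ and $v$ enter linearly and add at most $C|\eta|^2$ to the left side of \eqref{inf}. So $(D_{1/2})$ holds by Lemma \ref{l.block}(i).

Put $\mathsf a=(w(2)/\kappa)^{1/3}$. The variable $\log\mathsf a$ is a nondegenerate Gaussian independent of $\F_1$. In particular
\begin{equation}\label{tail}
\mP(2\ell\le\mathsf a\le3\ell)\ge e^{-C\log^2\ell},\qquad\ell\ge2.
\end{equation}
To study the third stage, shift it to $[0,1]$ and start it from $(y,z,w,v)=(\eps,0,a^3/2,1)$, with $\eps\ge0$ and $a>0$ deterministic. Define
\[ I(a,\eps)=\E\int_0^1vy^4\,dt\ge0,\qquad G(\eps)=\E\,I(\mathsf a,\eps). \]
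Then $G(0)=0$. The control does not enter the dynamics after time $1$. By the independence of Brownian increments and the symmetry $y\mapsto-y$, every admissible control satisfies
\begin{equation}\label{JG}
J(u)=\E\,G(|y(1)|)-c_*\E\int_0^1u\,dt+\E\int_1^3u\,dt.
\end{equation}
The running cost is quartic in $y$, so one might expect $G$ to vanish to fourth order. In fact it does not even vanish to second order.

\begin{prop}\label{p.G}
We have $G(\eps)/\eps^2\to\infty$ as $\eps\downarrow0$, and $\inf_{\eps>0}G(\eps)/\eps^2>0$.
\end{prop}

\begin{proof}
Fix $a\ge4$ and $\eps>0$. Put $\zeta=z\gamma(y)$, so that $0\le\zeta\le z\le a$. Since $dy=-\frac12|X|^2y\,dt+\zeta y\,dW$, the process $y$ stays positive, and
\begin{equation}\label{vyk}
d(vy^k)=vy^k\big[\beta_k\,dt+(1+k\zeta)\,dW\big],\qquad\beta_k=-\tfrac k2|X|^2+\tfrac{k(k-1)}2\zeta^2+k\zeta.
\end{equation}
Let $\mu_k(t)=\E[v(t)y(t)^k]$, so that $I=I(a,\eps)=\int_0^1\mu_4\,dt$. All stochastic integrals below are martingales by Lemma \ref{l.block}(ii).

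\emph{Step 1: two upper bounds.} Lemma \ref{l.block}(iii) gives $\int_0^t\beta_1\,ds\le1+at-a^2t/2$. We also have $\beta_4\le4a^2+4a\le5a^2$. By \eqref{vyk}, $vy^k$ equals $\eps^k\exp(\int_0^t\beta_k\,ds)$ times an exponential martingale. Hence
\begin{equation}\label{upper}
\mu_1(t)\le\eps\,e^{1+at-a^2t/2},\qquad\mu_4(t)\le\eps^4e^{5a^2t}.
\end{equation}

\emph{Step 2: a lower bound.} By \eqref{gamma},
\[ \beta_2=2z-y^2-z^2(1-\gamma^2)-2z(1-\gamma)\ge2z-(1+z)^2y^2. \]
Since $\dot z=\frac12(a^3-z^3)-\frac12y^2z$, the drift of $V=(1+z)vy^2$ is at least
\[ vy^2\Big[2z(1+z)+\tfrac12(a^3-z^3)\Big]-vy^4\Big[(1+z)^3+\tfrac z2\Big]. \]
For $a\ge4$ and $0\le z\le a$ we have $a^3-z^3\ge(a-z)(a^2+az)\ge4(a-z)(1+z)$. So the first bracket is at least $2a(1+z)$. The second is at most $(1+a)^3+a/2\le2a^3$. Thus the drift of $V$ is at least $2aV-2a^3vy^4$. As $V(0)=\eps^2$, we obtain
\[ \eps^2\le(1+a)e^{-2at}\mu_2(t)+2a^3\int_0^te^{-2as}\mu_4(s)\,ds. \]
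Averaging over $t\in[1/2,1]$ gives
\begin{equation}\label{key}
\eps^2\le2(1+a)\int_{1/2}^1e^{-2at}\mu_2(t)\,dt+2a^3\int_0^1e^{-2at}\mu_4(t)\,dt.
\end{equation}

\emph{Step 3: small $\eps$.} Write $\eps=e^{-\ell^2}$ with $\ell\ge2$, and let $2\ell\le a\le3\ell$. By \eqref{upper},
\[ e^{-2at}\mu_1(t)\le e^{1-\ell}\eps^2\quad\text{for }t\ge\tfrac12,\qquad\mu_4(t)\le\eps^3\quad\text{for }t\le\tfrac1{45}. \]
Since $y^2\le y+y^4$, we have $\mu_2\le\mu_1+\mu_4$. Insert this in \eqref{key} and split the last integral at $t=1/45$. Using $2(1+a)\le a^3$, we find
\[ \eps^2\le(1+3\ell)e^{1-\ell}\eps^2+2\ell^3\eps^3+3a^3e^{-2a/45}I. \]
For large $\ell$ the first two terms on the right add up to at most $\eps^2/2$. Then
\[ I(a,\eps)\ge\frac{\eps^2e^{4\ell/45}}{162\,\ell^3},\qquad 2\ell\le a\le3\ell. \]
By \eqref{tail}, $G(\eps)/\eps^2\ge\exp(4\ell/45-C\log^2\ell)$, which tends to infinity.

\emph{Step 4: the remaining $\eps$.} Let $4\le a\le6$. Since $\E v(t)=1$, we have $\mu_2\le\mu_4^{1/2}$. Then \eqref{key} gives $\eps^2\le C(I^{1/2}+I)$. As $\mP(4\le\mathsf a\le6)>0$, it follows that $G(\eps)\ge c\min(\eps^2,\eps^4)$ for all $\eps>0$. Together with Step 3, this proves the second claim.
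\end{proof}

\begin{proof}[Proof of Theorem \ref{t.crit}]
(i) The function $G$ does not depend on $c_*$. By Proposition \ref{p.G} we can choose $c_*>0$ with $G(\eps)\ge2c_*\eps^2$ for all $\eps$. Since $u^2=u$, It\^o's isometry gives $\E y(1)^2=\E\int_0^1u\,dt$. By \eqref{JG},
\begin{equation}\label{opt}
J(u)\ge c_*\E\int_0^1u\,dt+\E\int_1^3u\,dt,\qquad J(0)=0.
\end{equation}
So $\bar u\equiv0$ is the unique optimal control.

(ii) Along the optimal trajectory $\bar y=0$, so $D_xf$ and $D_x^2f$ vanish. Thus \eqref{adj1} is homogeneous with zero terminal value. The matrices $A$ and $B_1$ are bounded by a constant on $[0,2)$, and by $C(1+\mathsf a^2)$ on $[2,3]$.

Let $(p,q)\in\cM^2\times\cM^2$ be a solution. On $[2,3]$, multiply it by the $\F_2$-measurable indicator of $\{\mathsf a\le i\}$. The product solves a homogeneous linear BSDE with bounded coefficients. It vanishes, because BSDEs with uniformly Lipschitz generator have at most one solution in $\cM^2\times\cM^2$ \cite{PP}. Letting $i\to\infty$, we get $(p,q)=0$ on $[2,3]$. The same uniqueness theorem then gives $(p,q)=0$ on $[0,2]$. Consequently $D_x^2H=0$, and the same argument applies to \eqref{adj2}.

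(iii) All adjoint processes vanish, so $\cH(t,u)=-f(t,\bar x(t),u)=c_*u$ for $t<1$.
\end{proof}

\section{Proof of Theorem \ref{t.nonuniq}}

Strict local martingales are a known source of non-uniqueness for BSDEs, see Xing \cite{X}. We construct one that is compatible with $(D_\kappa)$ and reaches the exponents of Theorem \ref{t.adj}.

Take \eqref{block} with $y\in\R$ and $R=1$, add the term $u\,dW$ to $dy$, and let $dw=w\,dW$. The state is $(y,z,w)$ and starts at $(0,0,1)$. Let $U=\{0,1\}$, $f=u$ and $h=0$. Hypotheses (H1), (H2) and $(D_\kappa)$ follow from Lemma \ref{l.block} as before. The unique optimal control is $\bar u\equiv0$, and zero solves both adjoint equations. Along the optimal trajectory,
\begin{equation}\label{along}
y=0,\qquad\dot z=w-\kappa z^3,\qquad z\ge0,\qquad A^Te_1=-\kappa z^2e_1,\qquad B_1^Te_1=ze_1,
\end{equation}
where $e_1$ is the unit vector in the direction of $y$. Let $\phi>0$ solve $d\phi=-\kappa z^2\phi\,dt+z\phi\,dW$ with $\phi(0)=1$. Then $M=\phi^\rho$ satisfies $dM=\rho zM\,dW$. We show that $M$ is not a martingale, by the classical argument of explosion after a change of measure (see, for example, \cite{Sin}).

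\begin{lemma}\label{l.strict}
We have $\E M(T)<1$.
\end{lemma}

\begin{proof}
Put $S(t)=\rho\int_0^tz\,ds\ge0$, $\widetilde W=W-S$ and $g(t)=\exp(\widetilde W(t)-t/2)$, so that $w=ge^S$. The process $\psi=ze^{-S/3}\ge0$ satisfies
\[ \int_0^T\psi\,dt=\frac3\rho\big(1-e^{-S(T)/3}\big)<\frac3\rho \]
and
\[ \dot\psi=e^{2S/3}(g-\kappa\psi^3)-\frac\rho3e^{S/3}\psi^2\ge e^{2S/3}\Big(g-\kappa\psi^3-\frac\rho3\psi^2\Big). \]
Let $\ell=12/(\rho T)$ and $g_0=\kappa\ell^3+\rho\ell^2/3+4\ell/T$. Suppose that $g\ge g_0$ on $[T/2,T]$. On this interval $\dot\psi\ge4\ell/T$ whenever $\psi\le\ell$. Hence $\psi\ge\ell$ on $[3T/4,T]$ and $\int_0^T\psi\,dt\ge3/\rho$, which is impossible. So the event $\{g\ge g_0\text{ on }[T/2,T]\}$ is $\mP$-negligible.

If $\E M(T)=1$, Girsanov's theorem makes $\widetilde W$ a Brownian motion under $M(T)\,d\mP$. The same event would then have positive probability under this measure, a contradiction.
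\end{proof}

\begin{proof}[Proof of Theorem \ref{t.nonuniq}]
The continuous local martingale $L(t)=M(t)-\E_tM(T)$ satisfies $0\le L\le M$ and $L(T)=0$. By Lemma \ref{l.strict}, $L(0)>0$. For $k\in\{1,2\}$ with $k<\rho$, let $\pi_k=L/\phi^k$, and let $\vartheta_k$ be the coefficient of $dW$ in $d\pi_k$. Since $\phi^k\pi_k$ has no drift, the product rule gives
\begin{align*}
d\pi_1&=-\big[-\kappa z^2\pi_1+z\vartheta_1\big]dt+\vartheta_1\,dW,\\
d\pi_2&=-\big[(1-2\kappa)z^2\pi_2+2z\vartheta_2\big]dt+\vartheta_2\,dW.
\end{align*}
By \eqref{along}, $(\pi_1e_1,\vartheta_1e_1)$ solves \eqref{adj1}, and $(\pi_2e_1e_1^T,\vartheta_2e_1e_1^T)$ solves \eqref{adj2} with $(p,q)=0$. These solutions are nonzero because $\pi_k(0)=L(0)$.

We have $0\le\pi_k\le M^{(\rho-k)/\rho}$. By \eqref{weak}, $\pi_k\in\cS^r$ for all $r<\rho/(\rho-k)$. Lemma \ref{l.Z} gives $\vartheta_k\in\cM^r$ for the same values of $r$.

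Finally, multiply the second solution by a constant so that $\pi_2(0)=4$. Then $\cH(t,1)-\cH(t,0)=\frac12\pi_2(t)-1$. By continuity this is positive for $t$ near $0$ on almost every path, so \eqref{MAX} fails.
\end{proof}

\section{The Convex Case}

For convex control sets the cost only has to be expanded to first order. The threshold is again $1/2$, but now the endpoint is included.

\subsection{Necessary conditions}

\begin{itemize}
\item[(H3)] $U$ is a convex subset of a Euclidean space. The maps $\varphi=b,\sigma,f$ are $C^1$ in $(x,u)$, and $|D_u\varphi|\le K(1+|x|^m)$.
\end{itemize}

\begin{thm}\label{t.convex}
Assume (H1)--(H3) and $(D_{1/2})$. Let $(\bar x,\bar u)$ be optimal, and let $(p,q)$ be given by Theorem \ref{t.adj}(i). Then, $dt\otimes d\mP$-a.e.,
\begin{equation}\label{first}
\ip{D_uH(t,\bar x(t),\bar u(t)),u-\bar u(t)}\le0\qquad\text{for all }u\in U.
\end{equation}
\end{thm}

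\begin{proof}
Let $\tilde u$ be admissible with $\tilde u-\bar u$ bounded. We use the notation of Section 4 for the control $u^\theta=\bar u+\theta(\tilde u-\bar u)$, $0<\theta\le1$. Split $\Delta b$ and $\Delta\sigma$ into an increment in $x$ at the control $u^\theta$, bounded by $N|\xi|$, and an increment in $u$ at the state $\bar x$, bounded by $CN\theta$. By $(D_{1/2})$, the drift of $|\xi|^2$ is at most
\[ 2\alpha|\xi|^2+CN^2(\theta|\xi|+\theta^2)\le C|\xi|^2+CN^4\theta^2. \]
Gronwall's lemma gives $\sup_t\|\xi(t)\|_2\le C\theta$. Next,
\[ \big|\Delta H-\ip{D_xH,\xi}-\theta\ip{D_uH,\tilde u-\bar u}\big|\le C(|\xi|+\theta)\,\omega_\theta, \]
where
\[ \omega_\theta=\int_0^1|D_{(x,u)}H(t,\bar x+s\xi,u^{s\theta})-D_{(x,u)}H(t,\bar x,\bar u)|\,ds. \]
As $\theta\to0$, $\omega_\theta\to0$ in $dt\otimes d\mP$-measure. Moreover $\omega_\theta\le CN\Lambda$ with $\Lambda=1+|p|+|q|$. The contribution of $\{N>i\}$ to $\E\int_0^T\omega_\theta^2\,dt$ is at most $Ci^{-1}\E[N^3\int_0^T\Lambda^2dt]\le C/i$, and on $\{N\le i\}$ dominated convergence applies. So $\omega_\theta\to0$ in $L^2(dt\otimes d\mP)$. The terminal term in \eqref{dual1} is treated in the same way, and we obtain
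\[ 0\le J(u^\theta)-J(\bar u)=-\theta\,\E\int_0^T\ip{D_uH,\tilde u-\bar u}\,dt+o(\theta). \]
Let $(u_i)$ be dense in $U$. Choose $\tilde u=u_i$ on $\{|u_i-\bar u|\le j,\ \ip{D_uH,u_i-\bar u}>0\}$ and $\tilde u=\bar u$ elsewhere. Each of these sets must be negligible, which proves \eqref{first}.
\end{proof}

\subsection{Failure below the threshold}

\begin{thm}\label{t.sub}
For every $\kappa\in(0,1/2)$ there is a problem with $n=4$, $d=1$, $T=3$ and $U=[0,1]$ that satisfies (H1)--(H3) and $(D_\kappa)$ and has the following properties. The control $\bar u\equiv0$ is the unique optimal control, zero is the unique solution of \eqref{adj1} in $\cM^2\times\cM^2$, and \eqref{first} fails on $[0,1)\times\Omega$. The data are of the type described in Theorem \ref{t.crit}, and $\sigma$ does not depend on the control.
\end{thm}

\begin{proof}
In \eqref{block} take $y\in\R^2$, and let $R$ be the rotation by $\pi/2$. The state $(y,z,w)$ starts at $y=0$, $z=0$, $w=1$, and $h=0$. The three stages are
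\[
\begin{array}{lll}
0\le t<1:\quad & dy=ue_1\,dt, & f=-c_*u,\\[2pt]
1\le t<2: & dw=w\,dW, & f=u,\\[2pt]
2\le t\le3: & (y,z)\text{ solves \eqref{block}},\qquad & f=u+|y|^4.
\end{array}
\]
The hypotheses are checked as in Section \ref{s.crit}, and \eqref{tail} holds for $\mathsf a=(w(2)/\kappa)^{1/3}$.

Shift the third stage to $[0,1]$, and start it with $|y|=\eps\in(0,1]$, $z=0$ and $w=\kappa a^3$. Since $\ip{y,Ry}=0$, the process $Y=|y|^2$ has no martingale part, and $(Y,z)$ is deterministic. Put $\beta=1-2\kappa>0$. By \eqref{gamma} and $0\le z\le a$,
\[ \frac{d}{dt}\log Y=-2\kappa|X|^2+z^2\gamma^2\ge\beta|X|^2-(1+a^2)Y. \]
Let $I(a,\eps)=\int_0^1Y^2dt$. If $I\le(1+a^2)^{-2}$, then $(1+a^2)\int_0^1Y\,dt\le1$. In that case Lemma \ref{l.block}(iii) gives $Y(t)\ge c\,\eps^2e^{\beta a^2t}$, with $c$ depending only on $\kappa$. Integrating $Y^2$ over $[1/2,1]$, we conclude that in all cases
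\[ I(a,\eps)\ge\min\big\{(1+a^2)^{-2},\ c\,\eps^4e^{\beta a^2}\big\}. \]
Define $\ell\ge2$ by $\eps=e^{-\beta(\ell-2)^2}$. For $2\ell\le a\le3\ell$ we have $\eps^4e^{\beta a^2}\ge1$, and so $I(a,\eps)\ge c\,\ell^{-4}$. By \eqref{tail}, $G(\eps)=\E\,I(\mathsf a,\eps)\ge e^{-C\log^2\ell}$. We can therefore choose $c_*>0$ with $G(\eps)\ge2c_*\eps$ on $[0,1]$, where $G(0)=0$.

Formula \eqref{JG} holds again, now with $|y(1)|=\int_0^1u\,dt\le1$. It implies \eqref{opt}, so $\bar u\equiv0$ is the unique optimal control. The proof of Theorem \ref{t.crit}(ii) shows that zero is the unique solution of \eqref{adj1} in $\cM^2\times\cM^2$. Hence $D_uH=c_*>0$ for $t<1$, and \eqref{first} fails for $u=1$.
\end{proof}

\end{document}
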